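# Half the Step Size Is the Asymptotically Sharp Momentum Limit for Long-Step Generalized Affine Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized Affine Scaling algorithm (GAFS) of Morshed and Noor-E-Alam adds a normalized momentum term of size $\beta$ to a long Affine Scaling step of size $\alpha$. Their convergence theorem replaces the classical condition $\alpha\le 2/3$ by, essentially, $\alpha+\beta\le 2/3$. We show that no bound on $\alpha+\beta$ is sufficient. Whenever $0<\alpha<1/2$ and $\alpha/2-\alpha^2/20\le\beta<1-\alpha$, we construct a solvable linear program with real data, and an interior starting point, from which GAFS converges to a non-optimal vertex. We then prove a near converse. If $0<\beta\le\alpha/2-2\alpha^2$, the primal and dual sequences converge to optimal solutions from every interior point of every solvable linear program with full row rank and non-constant cost. Degeneracy is allowed, and the asymptotic rate is exactly $1-\alpha-\beta$. The critical momentum is therefore $\alpha/2-\Theta(\alpha^2)$ as $\alpha\to0$.

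***Key words:*** Linear Programming, Affine Scaling, Momentum, Degeneracy, Counterexample

## 1 Introduction

The convergence theory of Dikin's *Affine Scaling* (AFS) algorithm [1] for degenerate *Linear Programming* (LP) problems depends on the step size. In the long-step version, each iteration covers a fraction $\alpha$ of the distance to the boundary. Tseng and Luo [2] proved that the iterates converge. Using the local potential function of Tsuchiya [3], Tsuchiya and Muramatsu [4] showed that for $\alpha\le2/3$ the limit is optimal, the dual estimates converge, and the asymptotic rate is $1-\alpha$. Shorter proofs appear in [5] and [6].

The known failures on LP problems need large steps. Hall and Vanderbei [7] showed that the dual estimates can oscillate for every $\alpha>2/3$. Mascarenhas [8] found an orbit that collapses onto a non-optimal vertex for $\alpha=0.999$, and Terlaky and Tsuchiya [9] lowered this value to about $0.91$. Vanderbei [10] obtained failure for every positive step size, but with infinitely many constraints.

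Morshed and Noor-E-Alam [11] added a momentum term of size $\beta$ to AFS. They called the result GAFS, and its extrapolated variant AAFS. Theorems 11 and 12 of [11] assert convergence to an optimal solution, without non-degeneracy assumptions, on the set
$$Q=\{(\alpha,\beta):\ \alpha>0,\ \ 0\le\beta<(\sqrt5-1)/2,\ \ \alpha+\beta\le2/3\}.$$
Iida and Yamashita [12] later used a safeguarded form of this momentum term in an arc-search method. In smooth convex minimization, heavy-ball momentum is known to produce cycles [13, 14]. Those examples use fixed coefficients and a freely designed gradient. In GAFS, the direction and both coefficients are determined by the LP.

### 1.1 Motivation & Contribution

We ask how much momentum GAFS can tolerate. All our results concern the long-step update, which is the one analyzed in [11].

- *Failure (Theorem 4):* If $0<\alpha<1/2$ and $\alpha/2-\alpha^2/20\le\beta<1-\alpha$, then GAFS can converge to a non-optimal vertex. This disproves the two theorems just quoted. The range covers about two thirds of $Q$. It includes pairs with arbitrarily small $\alpha+\beta$, and the pair $(0.4,0.2)$ used in the experiments of [11].
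- *Sharpness (Theorem 7):* If $0<\beta\le\alpha/2-2\alpha^2$, then GAFS solves every LP satisfying the standard assumptions of Section 2. So the ratio $1/2$ cannot be lowered for small steps.
- *Rate (Theorem 6):* In the same convergent range the asymptotic rate is $1-\alpha-\beta$, which plain AFS attains with step size $\alpha+\beta$.

The ratio $1/2$ comes from a cancellation. In scaled coordinates the AFS step has largest entry $\alpha$, and the momentum has maximum norm $\beta$. If they oppose each other, their sum can have norm as small as $\alpha-\beta$. The next momentum term is the previous displacement multiplied by roughly $\beta/(\alpha-\beta)$, and this factor reaches $1$ at $\beta=\alpha/2$. Many short steps can then add up to one step of fraction larger than $2/3$.

To make this happen forever, we prescribe the trajectory and then build an LP around it. Four earlier ideas enter. The underlying planar oscillation is the one behind [7], and a self-similar orbit at a non-optimal vertex is the mechanism of [8]. Fitting a problem to a prescribed cycle is the approach of [14]. Repeating constraints to change their weight comes from [15]. Our construction is an existence proof: it uses real data and one particular starting point, and gives no bound on the number of variables.

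Section 2 recalls the algorithm and Section 3 constructs the counterexamples. Sections 4 and 5 treat the convergent range, and Section 6 concludes. Appendix A proves two technical lemmas, and Appendix B states the known estimates we use.

## 2 The Generalized AFS Algorithm

Consider the primal and dual problems
$$\textbf{(P):}\ \ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \textbf{(D):}\ \ \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$
The *standard assumptions*, also made in [11], are:

- $A$ has full row rank.
- (P) has a feasible point $x>0$ and an optimal solution.
- $c^Tx$ is not constant on the feasible set.

Let $e$ be the all-ones vector, $\|\cdot\|$ the Euclidean norm, and $\gamma(u)$ the largest entry of $u$. For $x>0$ put $X=\operatorname{diag}(x)$ and
$$y(x)=(AX^2A^T)^{-1}AX^2c,\qquad s(x)=c-A^Ty(x).$$
Then $s(x)$ is the unique $s\in c+\operatorname{range}(A^T)$ with $AX^2s=0$. It minimizes $\|Xs\|$ over that affine space and satisfies $c^TX^2s=\|Xs\|^2>0$. Since (P) is bounded, $\gamma(Xs)>0$.

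**GAFS:** Start from a feasible $x_0>0$. With $y_k=y(x_k)$ and $s_k=s(x_k)$, set
$$x_{k+1}=x_k-\alpha_kX_k^2s_k+\beta_k(x_k-x_{k-1}),\qquad \alpha_k=\frac{\alpha}{\gamma(X_ks_k)},\quad \beta_k=\frac{\beta}{\|v_k\|_\infty},\tag{1}$$
where $v_k=X_k^{-1}(x_{k-1}-x_k)$. The first step has no momentum, so $\beta_0=0$. The stopping tests in [11] require $s_k\ge0$ for optimality and $s_k\le0$ for unboundedness. We study the infinite sequence (1).

Write $\tau(h)=h/(1-h)$, applied entrywise to vectors. The scaled step $h_k=X_k^{-1}(x_k-x_{k+1})$ satisfies
$$h_k=\alpha_kX_ks_k+\beta_kv_k,\qquad v_{k+1}=\tau(h_k),\qquad \alpha-\beta\le\gamma(h_k)\le\alpha+\beta.\tag{2}$$
If $\alpha+\beta<1$, induction shows that the iterates are feasible and positive and that their costs strictly decrease. In particular $v_k\ne0$, so (1) is well defined.

## 3 Failure of the Primal Sequence

Throughout this section,
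$$0<\alpha<\frac12,\qquad \frac\alpha2-\frac{\alpha^2}{20}\le\beta<1-\alpha.\tag{3}$$
Put $\mu=1-7\alpha/10$ and $V=\beta/\mu$. Then $V<1$. Since $\beta/(\beta+\mu)$ increases with $\beta$,
$$\frac V{1+V}>\frac{\alpha/2-\alpha^2/20}{1-\alpha/5}>\frac\alpha2+\frac{\alpha^2}{20}\ge\max\Big\{\alpha-\beta,\frac\alpha2\Big\}.\tag{4}$$

**A planar path.** We start with a planar momentum trajectory whose coefficients we are free to choose. Given an even integer $K$ and $\varepsilon>0$, put $J=3(K+2)$. Let $\Pi$ be the list consisting of the vectors $(1,i\varepsilon)^T$, $1\le i\le J$, and $J$ copies of $(0,1)^T$. For positive $\xi\in\mathbb R^2$ define
$$D(\xi)=J\Big(\sum_{\pi\in\Pi}\frac{\pi\pi^T}{(\pi^T\xi)^2}\Big)^{-1}e.\tag{5}$$
For every large even $K$, Lemma 8 provides $\varepsilon>0$, numbers $\Lambda,t\in(0,1)$, positive points $\xi_k\in\mathbb R^2$, and coefficients $a_k>0$ $(k\ge0)$, $\mu_0=0$, $\mu_k>0$ $(k\ge1)$ with the following properties.

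- **(P1)** $\xi_k-\xi_{k+1}-\mu_k(\xi_{k-1}-\xi_k)=a_kD(\xi_k)$ for $k\ge0$.
- **(P2)** $\xi_{k+K}=\Lambda\xi_k$ and $a_{k+K}=a_k/\Lambda$ for $k\ge2$, and $\mu_{k+K}=\mu_k$ for $k\ge3$. Moreover, $\xi_1-\xi_2=(t/\Lambda)(\xi_{K+1}-\xi_{K+2})$ and $\mu_{K+2}=t\mu_2$.
- **(P3)** $(1-\alpha/2)\xi_k<\xi_{k+1}<\xi_k$ entrywise.
- **(P4)** No two of $\xi_0,\dots,\xi_{K+1}$ are parallel, and $D(\xi_k)$ is never parallel to $\xi_k$.
- **(P5)** $\mu_1=\beta/\tau(\alpha)$. As $K\to\infty$, we have $\Lambda\to(110/331)^2$, $t\to1$ and $\sup_{k\ge2}|\mu_k-\mu|\to0$. With $K$ and $\Lambda$ fixed, the other data can be chosen to make $\max_{k\ge3}|\mu_k-\mu|$ arbitrarily small.

Put $V_k=\beta/\mu_k$ for $k\ge1$. Thus $V_1=\tau(\alpha)<1$, and $V_k\to V$ uniformly in $k\ge2$ as $K\to\infty$.

**Admissible sequences.** Each variable of the LP will be specified by its sequence of values $z=(z(k))_{k\ge0}$. Let $\mathcal P$ be the $(K+1)$-dimensional space of real sequences with
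$$z(k+K)=\Lambda z(k)\quad(k\ge2),\qquad z(1)-z(2)=\frac t\Lambda\big(z(K+1)-z(K+2)\big).$$
Define $L_kz=z(k)-z(k+1)-\mu_k(z(k-1)-z(k))$. For a positive sequence put
$$v_k(z)=\frac{z(k-1)}{z(k)}-1,\qquad g_k(z)=\frac{L_kz}{z(k)}=\frac{v_{k+1}(z)}{1+v_{k+1}(z)}-\mu_kv_k(z),\qquad \sigma_k(z)=\frac{L_kz}{z(k)^2}.$$
We call a positive sequence *admissible* if $|v_k(z)|\le V_k$ for $k\ge1$ and $g_k(z)\le\alpha$ for $k\ge0$.

For positive $z\in\mathcal P$, property (P2) shows that
$$g_k(z),\quad v_k(z)/V_k,\quad \sigma_k(z)/a_k\quad\text{are $K$-periodic for }k\ge2.\tag{6}$$
Up to scale, a positive member of $\mathcal P$ is specified by numbers $v_k>-1$, $k\ge1$, subject only to
$$v_{k+K}=v_k\quad(k\ge3),\qquad v_2=tv_{K+2},\qquad \prod_{k=3}^{K+2}(1+v_k)=\frac1\Lambda.\tag{7}$$

We also use two admissible sequences with limit $1$:
$$z'=(1+V_1,1,1,\dots),\qquad z''=(1+V_1/2,1,1,\dots).$$
Subtracting $1$ from either gives a member of $\mathcal P$. Both have $\sigma_k=0$ for $k\ge2$, and $g_0(z')=\alpha$.

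The first theorem supplies variables that fix the two normalizations in (1).

**Theorem 1.** *For large $K$ there is a finite family of admissible sequences in $\mathcal P$ such that, for every $k\ge1$, some member has $v_k=-V_k$ and $g_k=\alpha$.*

*Proof.* By (6), it suffices to treat $k=1$ and $3\le k\le K+2$. Put $\omega=\tau(\alpha-\beta)$. Then $|\omega|<V$. This follows from (4) if $\alpha\ge\beta$, and from $|\omega|<\beta$ otherwise. Fix an integer $I>1/\alpha$, put $\omega_-=\min\{\omega,0\}$, and consider the block
$$\omega,\quad(1-1/I)\omega_-,\quad(1-2/I)\omega_-,\quad\dots,\quad0.$$
Regard the positions $3,\dots,K+2$ as a cycle.

- If $3\le k\le K+2$, set $v_1=0$ and $v_k=-V_k$, and place the block immediately after position $k$.
- If $k=1$, set $v_1=-V_1$. Start the block at position $K+2$, with its first entry changed to $\omega/t$, so that $v_2=\omega$.

Fill the remaining positions with the common value that makes (7) hold. There are boundedly many prescribed factors $1+v_l$, and they are bounded away from $0$ and $\infty$. So the common value tends to $0$ as $K\to\infty$.

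In both cases $g_k=(\alpha-\beta)+\beta=\alpha$, and $|v_l|\le V_l$ for all $l$ when $K$ is large. We have $g_0\le0$. If $k\ne1$, then $g_1\le\max\{\alpha-\beta,0\}+o(1)<\alpha$.

It remains to bound $g_l$ for $l\ge2$, apart from the periodic copies of the prescribed equality. Up to $o(1)$, we have $\mu_l=\mu$, and $(v_l,v_{l+1})$ is $(0,0)$, $(0,-V)$, $(0,\omega)$, or a pair of consecutive block entries. The first three pairs give $g_l\le\max\{0,\alpha-\beta\}+o(1)$. A block pair gives $g_l\le o(1)$ if $\omega\ge0$. If $\omega<0$, it gives
$$g_l\le v_{l+1}-v_l+o(1)\le 1/I+o(1).$$
All these bounds are below $\alpha$ for large $K$. ∎

The next theorem supplies a descent direction at the limit point.

**Theorem 2.** *For large $K$, the planar path can be chosen so that there are finitely many admissible $z^i\in\mathcal P$, numbers $r_i\ge0$, and real numbers $r',r''$ with*
$$\sum_ir_i\sigma_k(z^i)+r'\sigma_k(z')+r''\sigma_k(z'')=-a_k\qquad(k\ge0).\tag{8}$$

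*Proof.* Put $\rho=\Lambda^{1/K}$, so that $\rho\to1$ and $\mu<\rho<1$ for large $K$. Consider the $K$-periodic sequences $\zeta$ with $|\zeta_k-1|<\alpha/10$. Let $C\subseteq\mathbb R^K$ be the convex cone generated by the vectors $\bar\sigma(\zeta)$ with entries
$$\bar\sigma_k(\zeta)=\frac{(1+\mu)\zeta_k-\rho\zeta_{k+1}-(\mu/\rho)\zeta_{k-1}}{\zeta_k^2}.$$
We claim that $C=\mathbb R^K$.

The set of generators is invariant under cyclic shifts, and the shifts of a generator $\bar\sigma$ add up to $(e^T\bar\sigma)e$. The choice $\zeta\equiv1$ gives $(1-\rho)(1-\mu/\rho)e$, so $e\in C$. Now let $\zeta$ alternate between $1$ and $\bar\zeta=1+\alpha/20$. As $K\to\infty$, the sum of two consecutive entries of $\bar\sigma(\zeta)$ tends to
$$(1+\mu)(1-\bar\zeta)(1-\bar\zeta^{-2})<0.$$
Hence $-e\in C$.

The negative of any generator is the sum of its other shifts and a multiple of $e$. So $C$ is a subspace. The functions $\bar\sigma_k$ are linearly independent, because the monomial $\zeta_{k+1}\zeta_k^{-2}$ occurs only in $\bar\sigma_k$. Thus no nonzero vector is orthogonal to $C$, which proves the claim.

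Choose finitely many $\zeta^i$ such that the convex hull of the $\bar\sigma(\zeta^i)$ has $0$ in its interior. This choice does not involve the $\mu_k$ or $t$. Define $z^i\in\mathcal P$ by $z^i(k)=\rho^k\zeta^i_k$ for $k\ge2$ and $v_1(z^i)=0$. For large $K$ we have $|v_k(z^i)|<0.3\alpha$ and $g_k(z^i)<0.6\alpha$, so $z^i$ is admissible.

For $3\le k\le K+2$, the number $\rho^k\sigma_k(z^i)$ is $\bar\sigma_k(\zeta^i)$ with $\mu$ replaced by $\mu_k$. By (P5), we can take the $\mu_k$ so close to $\mu$ that these vectors still generate $\mathbb R^K$ as a cone. This gives $r_i\ge0$ satisfying (8) for $3\le k\le K+2$, and hence for all $k\ge2$ by (6).

For $z'$ and $z''$ we have
$$(\sigma_0,\sigma_1)=v_1\big((1+v_1)^{-2},-\mu_1\big),$$
with two different positive values of $v_1$. These two vectors are independent, so $r',r''$ can be chosen to satisfy (8) for $k=0,1$. ∎

Arbitrary admissible sequences need not come from an LP. The next theorem will allow us to complete any finite family of them to one that does. Define $f\in\mathcal P$ by $f(k)=Je^T\xi_k$.

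**Theorem 3.** *Let $K$ be large and let $E_0,\dots,E_{K+1}\in\mathcal P$ be arbitrary. There are a positive integer $W$ and a finite list $\mathcal Z$ of admissible sequences in $\mathcal P$, with repetitions allowed, such that*
$$E_k+\sum_{z\in\mathcal Z}\sigma_k(z)\,z=Wa_kf\qquad(0\le k\le K+1).$$

*Proof.* For $\pi\in\Pi$ put $z^\pi(k)=\pi^T\xi_k$. These sequences belong to $\mathcal P$. By (P3), they satisfy $0<v_k<\tau(\alpha/2)$ and $g_k<\alpha/2$. By (4) and (6), all nearby members of $\mathcal P$ are therefore admissible. From (P1) and (5),
$$\sum_\pi\sigma_k(z^\pi)z^\pi(l)=a_kD(\xi_k)^T\Big(\sum_\pi\frac{\pi\pi^T}{(\pi^T\xi_k)^2}\Big)\xi_l=a_kf(l).$$

Consider the map from positive tuples in $\mathcal P^{2J}$ to $\mathcal P^{K+2}$ given by
$$\mathcal M(z^1,\dots,z^{2J})=\Big(\sum_i\sigma_k(z^i)z^i\Big)_{0\le k\le K+1}.$$
It suffices to show that its derivative at $(z^\pi)$ is surjective. In that case, for a large integer $W$, the implicit function theorem gives an admissible tuple with image $(a_kf-E_k/W)_k$. We then take $W$ copies of that tuple.

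Suppose that linear functionals $\varphi_0,\dots,\varphi_{K+1}$ on $\mathcal P$ jointly annihilate the image of the derivative. Put $z_\theta(k)=(1,\theta)\xi_k$. Then the function
$$z\mapsto\sum_k\varphi_k(z)\,L_kz/z(k)^2$$
is stationary at $z_\theta$ for $\theta=\varepsilon,\dots,J\varepsilon$. Its derivative at $z_\theta$ in a direction $y\in\mathcal P$ is $\sum_kN_k(\theta)/z_\theta(k)^3$, where
$$N_k(\theta)=z_\theta(k)\big[\varphi_k(y)L_kz_\theta+\varphi_k(z_\theta)L_ky\big]-2\varphi_k(z_\theta)(L_kz_\theta)\,y(k).$$

Each $N_k$ has degree at most $2$ in $\theta$. Over a common denominator, the sum has a numerator of degree less than $J$ with $J$ roots, so it vanishes identically. By (P4), the roots $\theta_k$ of the linear functions $z_\theta(k)$ are distinct. Uniqueness of partial fractions gives $N_k\equiv0$ for every $k$ and $y$.

Also by (P4),
$$L_kz_{\theta_k}=a_k(1,\theta_k)D(\xi_k)\ne0.$$
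Evaluating $N_k$ at $\theta_k$, with $y(k)\ne0$, gives $\varphi_k(z_{\theta_k})=0$. Hence $\varphi_k(z_\theta)=C_kz_\theta(k)$ for a constant $C_k$. Dividing $N_k$ by $z_\theta(k)$ and evaluating at $\theta_k$ again gives $\varphi_k(y)=2C_ky(k)$ for all $y\in\mathcal P$. Taking $y=z_0$ yields $C_k=2C_k$. Thus every $\varphi_k$ is zero, and the derivative is surjective. ∎

**Theorem 4.** *For every $(\alpha,\beta)$ satisfying (3), there are an LP with real data satisfying the standard assumptions and a feasible $x_0>0$ from which GAFS converges to a non-optimal vertex. Every $s_k$ has both a positive and a negative entry.*

*Proof.* Fix a large $K$ and a path as in Theorem 2. Collect $z'$, $z''$ and the sequences of Theorems 1 and 2. Apply Theorem 3 with
$$E_k=\sum_z\sigma_k(z)\,\big(z-\lim_lz(l)\big)\in\mathcal P,$$
where the sum runs over this collection. Add the resulting list $\mathcal Z$, and denote all the sequences by $z^1,\dots,z^n$. Define
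$$x_k=(z^j(k))_j,\qquad x^*=\lim_kx_k,\qquad s_k=(\sigma_k(z^j)/a_k)_j.$$
Let $r\in\mathbb R^n$ hold the coefficients in (8), with zeros elsewhere. Theorems 2 and 3, together with (6), give
$$s_k^T(x_l-x^*)=Wf(l),\qquad s_k^Tr=-1\qquad(k,l\ge0).\tag{9}$$

*The program.* Let the rows of $A$ be a basis of $\operatorname{span}\{s_k-s_0\}$, and put $b=Ax^*$ and $c=s_0$. By (9), $Ax_l=b$ and $Ar=0$. Moreover, $s_k\in c+\operatorname{range}(A^T)$ and
$$a_kX_k^2s_k=x_k-x_{k+1}-\mu_k(x_{k-1}-x_k)\in\ker A.\tag{10}$$
Hence $s_k=s(x_k)$.

The entries of $a_kX_ks_k$ are the numbers $g_k(z^j)$. Their maximum is $\alpha$, by admissibility, Theorem 1 and $g_0(z')=\alpha$. Similarly, $\|v_k\|_\infty=V_k$ for $k\ge1$. Therefore $\alpha_k=a_k$ and $\beta_k=\mu_k$. So (10) is exactly the update (1), including its first step.

*The limit.* The only positive entries of $x^*$ belong to $z'$ and $z''$. On these two coordinates, $s_0-s_2$ and $s_1-s_2$ are independent by the last part of the proof of Theorem 2. So the corresponding columns of $A$ are independent, and $x^*$ is a vertex. All other entries of $r$ are nonnegative and $c^Tr=-1$. Thus $r$ is a feasible descent direction at $x^*$.

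Each $s_k$ has a positive entry, since $\gamma(a_kX_ks_k)=\alpha$. For $k\ge2$ it has a negative entry, because $s_k^Tr=-1$ and $s_k$ vanishes on $z',z''$. For $k=1$, the entry of $z'$ is negative. For $k=0$, the sequence of Theorem 1 with $v_1=-V_1$ gives a negative entry.

*Boundedness.* To ensure that an optimum exists, we append a constraint parallel to the objective. Introduce a zero-cost variable
$$\hat x=\Omega+c^T(x-x^*)\ge0,\qquad\Omega>0.$$
Along the trajectory, $\hat x_k=\Omega+Wf(k)$. The characterization of $s(x)$ in Section 2 shows that the new dual slack is
$$(\phi_ks_k,\,1-\phi_k),\qquad \phi_k=\frac{\hat x_k^2}{\hat x_k^2+\|X_ks_k\|^2}.$$
The new AFS direction is therefore $\phi_k(X_k^2s_k,\,c^TX_k^2s_k)$, and (10) holds for the enlarged problem with step coefficient $a_k/\phi_k$.

For large $\Omega$, the sequence $\hat x_k$ is admissible, since $f$ is bounded and $\inf_kV_k>0$. So the enlarged trajectory still satisfies (1). The new LP meets the standard assumptions. Its limit is still a non-optimal vertex, because the added constraint is inactive there, and the signs of the old dual entries are unchanged. ∎

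**Remark.** Neither stopping test is ever passed on this example. The same holds for AAFS, which extrapolates the same iterates and uses the same sign tests. The analysis in [11] relies on the eventual bound $\beta_k<\beta^2/(1-\beta)$, asserted in the proof of its Lemma 13. At $(\alpha,\beta)=(0.4,0.2)$ that bound is $0.05$, whereas our $\beta_k$ stays near $0.72$.

## 4 Convergence Rate

We now turn to an arbitrary LP satisfying the standard assumptions. The estimates in the next theorem are familiar for AFS [2, 5, 6], and we check that they survive the momentum term. The constant $M$ is that of Lemma 10. Constants in $O(\cdot)$ may depend on the run, but not on $k$.

**Theorem 5.** *Let $\alpha,\beta>0$ and $\alpha+\beta<1$. Then $x_k$ converges to a feasible point $x^*$. Put*
$$\Delta_k=c^T(x_k-x^*),\qquad u_k=X_ks_k/\Delta_k,\qquad N=\{j:x_j^*=0\},\qquad p=|N|,$$
*and let $B$ be the complement of $N$. Then:*

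1. *$p\ge1$, $\|x_k-x^*\|\le M\Delta_k$, and $\Delta_k\to0$ geometrically.*
2. *$\|u_k\|$ is bounded above and bounded away from zero.*
3. *$s_{k,B}=O(\Delta_k^2)$, $u_{k,B}=O(\Delta_k)$, and $e^Tu_{k,N}=1+O(\Delta_k^2)$.*

*Proof.* By (1), $x_k-x_{k+1}$ is a nonnegative combination of the vectors $X_l^2s_l$, $l\le k$. Lemma 10 gives
$$\|x_k-x_{k+1}\|\le Mc^T(x_k-x_{k+1}).$$
The costs are bounded below, so summation proves convergence and $\|x_k-x^*\|\le M\Delta_k$. Also,
$$\Delta_k-\Delta_{k+1}\ge\alpha_k\|X_ks_k\|^2\ge\alpha\|X_ks_k\|,\tag{11}$$
so $X_ks_k\to0$.

A cluster point $\bar s$ of the bounded sequence $s_k$ therefore has $\bar s_B=0$. Since the cost is not constant, $\bar s\ne0$, and so $p\ge1$. By minimality, $\|X_ks_k\|\le\|X_k\bar s\|=O(\Delta_k)$. Conversely,
$$\Delta_k=s_k^T(x_k-x^*)\le\|X_ks_k\|\,\|X_k^{-1}(x_k-x^*)\|,$$
and the last factor is bounded. This proves part 2. Geometric convergence follows from (11).

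Since $s_{k,B}=(s_k-\bar s)_B\in\operatorname{range}(A_B^T)$, we can write $s_{k,B}=A_B^Tw$ with $\|w\|=O(\|s_{k,B}\|)$. From $AX_k^2s_k=0$ we get
$$\|X_{k,B}s_{k,B}\|^2=-w^TA_NX_{k,N}^2s_{k,N}=O(\|s_{k,B}\|\Delta_k^2).$$
The entries of $x_{k,B}$ are bounded away from zero, so $s_{k,B}=O(\Delta_k^2)$ and $u_{k,B}=O(\Delta_k)$. The last estimate follows from $e^Tu_{k,N}=1-s_{k,B}^T(x_k-x^*)_B/\Delta_k$. ∎

To control the momentum we use an inequality that is preserved from one step to the next. For $H>0$ define
$$\psi_H(y)=\max_{y'\le y}\big(y'-y'^2/H\big),\qquad \Psi_H(Y)=\sum_j\psi_H(Y_j).$$
The function $\psi_H(y)$ equals $y-y^2/H$ for $y\le H/2$ and is constant afterwards. It is nondecreasing in $y$ and in $H$, and $y-y^2/H\le\psi_H(y)\le y$. By scaling and the Cauchy–Schwarz inequality,
$$\Psi_{aH}(aY)=a\Psi_H(Y)\quad(a>0),\qquad \Psi_{H+H'}(Y+Y')\ge\Psi_H(Y)+\Psi_{H'}(Y').\tag{12}$$

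**Theorem 6.** *If $0<\beta\le\alpha/2-2\alpha^2$, then $u_{k,N}\to e/p$ and $\Delta_{k+1}/\Delta_k\to1-\alpha-\beta$.*

*Proof.* Define the scalars
$$\theta_k=1-\frac{\Delta_{k+1}}{\Delta_k},\qquad \lambda_k=\frac{\alpha_k\|X_ks_k\|^2}{\Delta_k},$$
and the vectors
$$\nu_k=e-\frac{u_{k,N}}{\|u_k\|^2},\qquad Y_k=\theta_ke-h_{k,N},\qquad Z_k=\tau(\theta_k)e-\tau(h_{k,N}).$$
For $k\ge1$, equations (1) and (2) give
$$\theta_k=\lambda_k+\beta_k\tau(\theta_{k-1}),\qquad Y_k=\lambda_k\nu_k+\beta_kZ_{k-1}.\tag{13}$$
Here $\alpha\|u_k\|\le\lambda_k\le\theta_k<1$. By Theorem 5,
$$\Psi_1(\nu_k)\ge e^T\nu_k-\|\nu_k\|^2=\frac{e^Tu_{k,N}-1+\|u_{k,B}\|^2/\|u_k\|^2}{\|u_k\|^2}=O(\Delta_k^2).\tag{14}$$

Let $\epsilon_k=\max\{0,-\Psi_{\theta_k+\alpha}(Y_k)\}$. By (2), the number $\eta=\gamma(h_{k-1})$ lies in $[\alpha-\beta,\alpha+\beta]$, and $\beta_k\le\beta/\tau(\eta)$. Lemma 9 therefore gives a constant $\chi<1$ such that
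$$\Psi_{\beta_k\tau(\theta_{k-1})+\alpha}(\beta_kZ_{k-1})\ge-\chi\epsilon_{k-1}.$$
Combining this with (12)–(14) yields $\epsilon_k\le\chi\epsilon_{k-1}+O(\Delta_k^2)$. Hence $\sum_k\epsilon_k<\infty$.

Now consider the local potential function of [3],
$$F_k=p\log\Delta_k-\sum_{j\in N}\log(x_k)_j\ \ge\ -p\log M.$$
Put $w_k=(1-\theta_k)Z_k$. Then $1-(w_k)_j=(1-\theta_k)/(1-(h_k)_j)$, so
$$F_{k+1}-F_k=\sum_{j\in N}\log(1-(w_k)_j).$$
Lemma 9 also gives $e^Tw_k\ge-2\epsilon_k$. Consequently,
$$\sum_{j\in N}\big[-(w_k)_j-\log(1-(w_k)_j)\big]\le F_k-F_{k+1}+2\epsilon_k.$$
The function $-w-\log(1-w)$ is convex, nonnegative, and zero only at $w=0$. Summing over $k$ shows that $w_k\to0$.

Since $1-(h_k)_j\ge1-\alpha-\beta$, it follows that $1-\theta_k$ is bounded away from zero. Hence $Z_k\to0$ and $Y_k\to0$. The $\beta_k$ are bounded and the $\lambda_k$ are bounded away from zero, so (13) gives $\nu_k\to0$. Together with $e^Tu_{k,N}\to1$, this proves $u_{k,N}\to e/p$.

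As $u_{k,B}\to0$, we obtain $(\alpha_kX_ks_k)_N\to\alpha e$. Moreover, $v_{k,B}\to0$ and $v_{k,N}=\tau(\theta_{k-1})e-Z_{k-1}$, with $\theta_{k-1}$ bounded away from zero. Thus $\beta_kv_{k,N}\to\beta e$, and $h_{k,N}\to(\alpha+\beta)e$. Since $Y_k\to0$, we conclude that $\theta_k\to\alpha+\beta$. ∎

## 5 Convergence of the Dual Sequence

Once $u_{k,N}\to e/p$ is known, optimality follows as it does for AFS [4, 6].

**Theorem 7.** *Let $0<\beta\le\alpha/2-2\alpha^2$, and let the standard assumptions hold. From every feasible $x_0>0$, the sequence $x_k$ converges to a point in the relative interior of the optimal face of (P). The sequence $(y_k,s_k)$ converges to the analytic center of the optimal face of (D), that is, to the maximizer of $\prod_{j\in N}s_j$ on that face.*

*Proof.* For $j\in N$ and large $k$,
$$(s_k)_j=\frac{\Delta_k(u_k)_j}{(x_k)_j}\ge\frac{(u_k)_j}M.$$
By Theorems 5 and 6, every cluster point $s^*$ of the bounded sequence $s_k$ has $s_N^*>0$ and $s_B^*=0$. Thus $x^*$ and $s^*$ are optimal and strictly complementary, which proves the primal assertion.

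Every optimal dual slack $s$ has $s_B=0$, and so $s_N^Tx_{k,N}=\Delta_k$. For large $k$ this reads $\sum_{j\in N}s_j(u_k)_j/(s_k)_j=1$. Passing to the cluster point gives
$$\sum_{j\in N}s_j/s_j^*=p.$$
By the arithmetic–geometric mean inequality, $\prod_Ns_j\le\prod_Ns_j^*$, with equality only for $s=s^*$. So every cluster point is the analytic center, and $s_k$ converges to it. Since $A$ has full row rank, $y_k$ converges as well. ∎

## 6 Conclusion

For $0<\alpha<1/4$, let $\beta^*(\alpha)$ be the infimum of the values $\beta>0$ for which GAFS fails to reach an optimum in the limit, on some LP satisfying the standard assumptions and from some interior point. Theorems 4 and 7 give
$$\frac\alpha2-2\alpha^2\ \le\ \beta^*(\alpha)\ \le\ \frac\alpha2-\frac{\alpha^2}{20}.$$
Failure is possible for every $\beta$ from the upper bound up to $1-\alpha$. For small steps, the safety of GAFS is therefore governed by the ratio $\beta/\alpha$, and shrinking both parameters proportionally does not restore convergence when $\beta\ge\alpha/2$.

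**Future research:** We have not determined the coefficient of $\alpha^2$ in $\beta^*(\alpha)$. We also do not know whether failure near this threshold can occur from an open set of starting points, or how few variables it requires.

## Appendix A

**Lemma 8.** *Under (3), data satisfying (P1)–(P5) exist for all large even $K$.*

*Proof.* Write $K=2\ell$. Let $S$ interchange the two coordinates of $\mathbb R^2$, and put $D_0(x,y)=(x^2,y^2)$. The field $D$ in (5) is homogeneous of degree two and tends to $D_0$ locally uniformly as $\varepsilon\to0$.

*Step 1: subdividing a long-step oscillation.* Put $q=11/10$, $P=(q,1)$ and $w=P-\lambda SP$. We choose $\lambda$ so that
$$w-\mu^\ell\lambda^{-1}Sw\quad\text{is parallel to}\quad D_0(P)=(q^2,1).\tag{15}$$
With $\mu^\ell$ replaced by $0$, this is the equation $q-\lambda=q^2(1-\lambda q)$, which has the simple root $110/331$. So (15) has a solution for large $\ell$, with
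$$\lambda\to\frac{110}{331},\qquad w\to\frac{210}{331}(q^2,1).$$
In particular, $0<w/(1-\mu^\ell)<0.7P$ for large $\ell$.

Put $\Lambda=\lambda^2$ and $\kappa_i=(1-\mu^i)/(1-\mu^\ell)$. Define $P_i=P-\kappa_iw$ for $0\le i\le\ell$, and extend to all integers by $P_{i+\ell}=\lambda SP_i$. Let $d_i=P_i-P_{i+1}$. Then $d_i=\mu d_{i-1}$ for $0<i<\ell$. By (15), $d_0-\mu d_{-1}$ is a positive multiple of $D_0(P_0)$. For $0\le i<\ell$ we have $P_i\ge\mu^iP$, and hence
$$0<d_i<0.7(1-\mu)P_i<(\alpha/2)P_i.\tag{16}$$
By symmetry, (16) holds for all $i$.

By (15), $w$ is proportional to $(q^2,1)+\mu^\ell\lambda^{-1}(1,q^2)$. Its slope therefore exceeds $q^{-2}$ and tends to $q^{-2}$ as $\ell\to\infty$. Along the segment from $P_0$ to $P_\ell$, the slope of $D_0$ increases strictly from $q^{-2}$ to $q^2$. Its value at $P_1$ stays away from $q^{-2}$. So the two slopes cross at a point $R$ strictly between $P_0$ and $P_1$, with $R\to P$. Moreover, $D_0(P_i)$ is steeper than $w$ for $0<i<\ell$.

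The slope of $d_{-1}$ tends to $q^2$. Hence $d_{i-1}$ and $D_0(P_i)$ are independent for every $i$. The coefficients in
$$d_i=\mu_i'd_{i-1}+a_i'D_0(P_i)\tag{17}$$
thus depend continuously on the points and on the field. At present every $\mu_i'$ equals $\mu$. Also, $a_i'>0$ if $\ell$ divides $i$, and $a_i'=0$ otherwise.

*Step 2: making the coefficients positive.* Keep $K$ and $\Lambda$ fixed. All changes below may be arbitrarily small.

Add $\delta\kappa_i(1-\kappa_i)$ to the second coordinate of $P_i$, $0\le i\le\ell$, where $\delta>0$, and extend by the same symmetry. The slope of $d_i$ changes by $\delta(\kappa_i+\kappa_{i+1}-1)/w_1$. So the slopes of $d_0,\dots,d_{\ell-1}$ now increase strictly. For small $\delta$ and $0<i<\ell$,
$$a_i'=\frac{\det(d_{i-1},d_i)}{\det(d_{i-1},D_0(P_i))}>0.$$
Thus all $a_i'$ are positive, all $\mu_i'$ are close to $\mu$, and (16) persists. So does the crossing point $R$ on $P_0P_1$.

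These conditions are open. Keeping only the relation $P_{i+K}=\Lambda P_i$, move $P_1$ and then $P_2,\dots,P_{K-1}$ slightly, so that $P_0,\dots,P_{K-1}$, $R$ and $(1,1)$ are pairwise non-parallel.

Choose a short closed segment $\mathcal I$ around $R$, in the interior of $P_0P_1$, with no point parallel to any $P_i$ or to $(1,1)$. The function $\det(\xi-P_1,D_0(\xi))$ has opposite signs at the ends of $\mathcal I$. Now replace $D_0$ by $D$, in this function and in (17). For small $\varepsilon$, all the preceding strict inequalities persist. Also, $D(\xi)$ is positive and not parallel to $\xi$, both near $\mathcal I$ and at the $P_i$.

*Step 3: starting without momentum.* Put $\mu_1=\beta/\tau(\alpha)$. For small $a_0>0$, the implicit function theorem gives a continuous map $\xi\mapsto\xi'$ on $\mathcal I$ with
$$\xi'-a_0D(\xi')=\xi,$$
and $\xi'\to\xi$ uniformly as $a_0\to0$. Therefore
$$\det\big(\xi-P_1-\mu_1(\xi'-\xi),\,D(\xi)\big)$$
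still changes sign on $\mathcal I$. Let $\xi_1$ be a zero, and let $\xi_0$ be the corresponding $\xi'$. Then
$$\xi_1-P_1-\mu_1(\xi_0-\xi_1)=a_1D(\xi_1),$$
where $a_1>0$ because the left side is positive for small $a_0$.

Define $t\in(0,1)$ by $\xi_1-P_1=td_0$. Set $\xi_k=P_{k-1}$ and $a_k=a'_{k-1}$ for $k\ge2$. Set $\mu_2=\mu_1'/t$, and $\mu_k=\mu'_{k-1}$ for $k\ge3$.

Properties (P1) and (P2) follow from (17) and homogeneity. Property (P3) follows from (16) and the smallness of $a_0$. The points $\xi_0$ and $\xi_1$ are not parallel, because their difference is $a_0D(\xi_0)$. The rest of (P4) follows from the choice of $\mathcal I$. Finally, $R\to P$ and the perturbations are arbitrarily small, which gives (P5). ∎

**Lemma 9.** *Let $0<\beta\le\alpha/2-2\alpha^2$, and put $\chi=(\alpha+\beta)/(2\alpha-\beta)<1$. Suppose that*
$$\eta\in[\alpha-\beta,\alpha+\beta],\qquad 0<\bar\beta\le\beta/\tau(\eta),\qquad\theta\in(0,1),\qquad h\le\eta e.$$
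*Put $Y=\theta e-h$ and $Z=\tau(\theta)e-\tau(h)$. If $\Psi_{\theta+\alpha}(Y)\ge-\epsilon$ with $\epsilon\ge0$, then*
$$\Psi_{\bar\beta\tau(\theta)+\alpha}(\bar\beta Z)\ge-\chi\epsilon,\qquad(1-\theta)e^TZ\ge-2\epsilon.$$

*Proof.* We first show that
$$\beta(\eta+\alpha)\le(\alpha+\beta)\,\eta\,(1-2\eta-\alpha).\tag{18}$$
The right side minus the left is concave in $\eta$, so it suffices to check the endpoints. At $\eta=\alpha-\beta$, the left side is at most $\alpha^2-\beta^2-4\alpha^3$, and the right side is at least $\alpha^2-\beta^2-3\alpha^3$. At $\eta=\alpha+\beta$, inequality (18) reads
$$(\alpha+\beta)^2(3\alpha+2\beta)\le\alpha^2.$$
The left side here is at most $\alpha^3(3-4\alpha)^2$, and $\alpha(3-4\alpha)^2\le1$ for $0<\alpha<1/4$. This proves (18). In particular, $2\eta+\alpha<1$.

If $\theta\ge\eta$, then $Z\ge0$ and both conclusions are immediate. Assume $\theta<\eta$, and put
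$$\rho=1-\eta,\qquad H=\theta+\alpha<\rho,\qquad H'=\frac{H}{\rho(\rho-H)}.$$
Then $1/H=1/\rho+1/(\rho^2H')$. Since $Z_j=Y_j/((1-\theta)(1-h_j))$ and $1-h_j\ge\rho$,
$$(1-\theta)^2\Big(Z_j-\frac{Z_j^2}{H'}\Big)=Y_j-\frac{Y_j^2}{1-h_j}-\frac{Y_j^2}{(1-h_j)^2H'}\ge Y_j-\frac{Y_j^2}H.$$
Thus $(1-\theta)^2\psi_{H'}(Z_j)\ge\psi_H(Y_j)$ when $Y_j\le H/2$. The same holds for larger $Y_j$, because $Z_j$ increases with $Y_j$ while $\psi_H(Y_j)$ stays constant. Hence
$$e^TZ\ge\Psi_{H'}(Z)\ge-\epsilon/(1-\theta)^2.\tag{19}$$
As $\theta<1/2$, this proves the second conclusion.

The quantity $H'-\tau(\theta)$ increases with $\theta$, since its derivative is $(\rho-H)^{-2}-(1-\theta)^{-2}>0$. Bounding it by its value at $\theta=\eta$ and using (18), we get
$$\bar\beta\big(H'-\tau(\theta)\big)\le\frac{\beta(\eta+\alpha)}{\eta(1-2\eta-\alpha)}-\beta\le\alpha.$$
Again by (18),
$$\frac{\bar\beta}{(1-\theta)^2}\le\frac{\beta}{\eta(1-\eta)}\le\frac{\alpha+\beta}{\alpha+\eta}\le\chi.$$
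With (12) and (19), these two bounds give
$$\Psi_{\bar\beta\tau(\theta)+\alpha}(\bar\beta Z)\ge\Psi_{\bar\beta H'}(\bar\beta Z)=\bar\beta\,\Psi_{H'}(Z)\ge-\chi\epsilon.\qquad∎$$

## Appendix B

The following known bounds concern the AFS direction at an arbitrary positive point. They do not depend on how that point was generated.

**Lemma 10** ([6, Theorem 4 and Corollary 6]; see also [2])**.** *If $A$ has full row rank, there is a constant $M=M(A,c)>0$ such that, for all $x>0$,*
$$\|s(x)\|\le M,\qquad\|X^2s(x)\|\le M\,c^TX^2s(x).$$

## References

[1] I. I. Dikin, "Iterative solution of problems of linear and quadratic programming," *Soviet Mathematics Doklady*, vol. 8, pp. 674–675, 1967.

[2] P. Tseng and Z.-Q. Luo, "On the convergence of the affine-scaling algorithm," *Mathematical Programming*, vol. 56, pp. 301–319, 1992.

[3] T. Tsuchiya, "Global convergence of the affine scaling methods for degenerate linear programming problems," *Mathematical Programming*, vol. 52, pp. 377–404, 1991.

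[4] T. Tsuchiya and M. Muramatsu, "Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems," *SIAM Journal on Optimization*, vol. 5, pp. 525–551, 1995.

[5] R. D. C. Monteiro, T. Tsuchiya, and Y. Wang, "A simplified global convergence proof of the affine scaling algorithm," *Annals of Operations Research*, vol. 47, pp. 443–482, 1993.

[6] R. Saigal, "A simple proof of a primal affine scaling method," *Annals of Operations Research*, vol. 62, pp. 303–324, 1996.

[7] L. A. Hall and R. J. Vanderbei, "Two-thirds is sharp for affine scaling," *Operations Research Letters*, vol. 13, pp. 197–201, 1993.

[8] W. F. Mascarenhas, "The affine scaling algorithm fails for stepsize 0.999," *SIAM Journal on Optimization*, vol. 7, pp. 34–46, 1997.

[9] T. Terlaky and T. Tsuchiya, "A note on Mascarenhas' counterexample about global convergence of the affine scaling algorithm," *Applied Mathematics and Optimization*, vol. 40, pp. 287–314, 1999.

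[10] R. J. Vanderbei, "Affine-scaling trajectories associated with a semi-infinite linear program," Technical Report SOR-92-18, Princeton University, 1993.

[11] M. S. Morshed and M. Noor-E-Alam, "Generalized affine scaling algorithms for linear programming problems," arXiv:1804.07373, 2018.

[12] E. Iida and M. Yamashita, "An infeasible interior-point arc-search method with Nesterov's restarting strategy for linear programming problems," arXiv:2303.01666, 2023.

[13] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, pp. 57–95, 2016.

[14] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[15] A. Deza, E. Nematollahi, and T. Terlaky, "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds," *Mathematical Programming*, vol. 113, pp. 1–14, 2008.
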